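# POINTING THROUGH NOISE: A LOGARITHMIC WIDTH THRESHOLD FOR TIED EUCLIDEAN HEADS WITH LIMITED CONTEXT INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The POINT head averages support labels with softmax weights computed from Euclidean distances. When the target is a noiseless hidden coordinate, a one-dimensional embedding, learned in context and shared by support and query, is known to achieve squared error $O(n^{-2})$ from $n$ rows. We study how far this mechanism extends to noisy labels. We prove that every shared embedding of width $k$ has excess risk at least $e^{-Ck}n^{-4/5}$, provided it carries at most $e^{-Ck}n^{1/5}-1$ nats about the support set. The bound holds for every bounded regression function whose values have a bounded density, under nondegenerate Gaussian or bounded noise. The embedding may be discontinuous and may be chosen with full knowledge of the task. On the hidden-coordinate task with Gaussian noise, we construct embeddings that use at most one nat and have risk $O(e^{-ck}n^{-4/5}+n^{-1}\log^2 n)$. Thus, under the information constraint, width $\Theta(\log n)$ is necessary and sufficient to improve the exponent $4/5$ on this task, although its signal is linear and one-dimensional. A tied, unnormalized dot-product head attains $O(n^{-1}\log n)$ there at width two.

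## 1 INTRODUCTION

Several recent tabular models end in a weighted average of observed labels. An encoder places rows in a learned space, and each query borrows the labels of nearby support rows. The readout is the classical kernel smoother (Nadaraya, 1964; Watson, 1964), so any advantage over that smoother has to come from the learned geometry.

The paper introducing POINT (Anonymous, 2027) makes this argument precise in its Theorem 4.3. The target equals one unknown coordinate among $d$. Weights that ignore the labels have squared error at least $(d-n)/3d$. In contrast, a model can identify the coordinate from the labels, apply one scalar map to both support and query, and approach error $8/((n+1)(n+2))$ or less. That result has noiseless labels, and its lower bound excludes every metric fitted to them.

With noise, the coordinate is still easy to identify, but the head must average many rows to remove the noise. This raises a question about the readout: *once the task has been identified, how accurate can the best shared Euclidean geometry be?* Classical bias expansions do not answer it, because a learned embedding can stretch, fold, or split the data differently at each sample size.

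The answer depends on the embedding width. Our contributions are the following.

- We prove a lower bound of $e^{-Ck}n^{-4/5}$ for all measurable width-$k$ geometries that take limited information from the support set. It holds separately for every task satisfying Assumption 3.1, including binary classification tasks.
- We show on the noisy hidden-coordinate task that both the exponent $4/5$ and the exponential dependence on $k$ are attained. The construction uses an irrelevant coordinate to fill the additional dimensions.
- We separate Euclidean from dot-product scoring on that task, and show that the lower bound fails without an information constraint.

## 2 RELATED WORK

**Support-based prediction.** Neighbourhood components analysis and metric learning for kernel regression fit the geometry of a softmax average (Goldberger et al., 2004; Weinberger & Tesauro, 2007). TabR and ModernNCA use deep shared embeddings (Gorishniy et al., 2024; Ye et al., 2025). KernelICL builds a shared embedding in context and compares Gaussian and dot-product readouts empirically (Miftachov et al., 2026). Nishikawa et al. (2025) and Gu et al. (2026) compare in-context feature learning with fixed features. The closest theorem to ours is Theorem 4.3 of Anonymous (2027). Our lower bound concerns the learned-geometry side of that separation.

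**Bias of kernel smoothers.** The rate $n^{-4/5}$ is classical for a fixed nonnegative kernel in fixed coordinates (see Fan, 1992). Changing the geometry can help. Transformations raise the order of the bias in density estimation (Ruppert & Cline, 1994), and local metrics reduce the leading Nadaraya–Watson bias (Noh et al., 2017). Query-dependent positive reweighting also removes design bias (Hall et al., 1999). Rules chosen separately for each query generally give asymmetric kernels. We know of no earlier lower bound that covers all shared embeddings for a fixed task, or of an earlier width threshold for this problem.

**Techniques.** We use the Dirichlet identity for reversible kernels (Levin & Peres, 2017), the cone and cube coverings of Stone (1977) and Spiegelman & Sacks (1980), and the change-of-measure argument of Bassily et al. (2018). Our truncation resembles the neighborhood calibration of Hinton & Roweis (2002). Neyshabur & Srebro (2015) use nearly orthogonal tags to let a symmetric map imitate an asymmetric one. Our construction arranges such tags in a hierarchy.

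## 3 A TIED GEOMETRY LEARNED FROM CONTEXT

### 3.1 THE HEAD AND ITS RISK

A task consists of a covariate law $\mu$ and a label $Y=f(X)+\xi$ with $\mathbb E[\xi\mid X]=0$. The support set $\mathcal S=\{(X_i,Y_i)\}_{i=1}^n$ is an i.i.d. sample. A *tied geometry of width $k$* is a measurable map $\psi$ from covariates to $\mathbb R^k$. It defines

$$K(x,x')=e^{-\|\psi(x)-\psi(x')\|^2},\qquad p_i(x)=\frac{K(x,X_i)}{\sum_jK(x,X_j)},\qquad \widehat f(x)=\sum_ip_i(x)Y_i. \tag{1}$$

Bandwidth and temperature are absorbed into $\psi$. The excess squared error on a new query is

$$\mathcal L=\int(\widehat f-f)^2\,d\mu .$$

**Assumption 3.1.** We have $|f|\le1$, and $f(X)$ has a Lebesgue density bounded by $\Lambda$. For some $\sigma\in(0,1]$, either $\xi\sim N(0,\sigma^2)$ independently of $X$, or $|\xi|\le1$ and $\operatorname{Var}(\xi\mid X)\ge\sigma^2$.

The bounded case includes binary labels with class probabilities bounded away from zero and one.

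### 3.2 INFORMATION TAKEN FROM THE SUPPORT SET

A *learned geometry* is $\psi_\Theta$, where $\Theta$ may depend on $\mathcal S$ and $(\theta,x)\mapsto\psi_\theta(x)$ is measurable. Its *context information* is the mutual information

$$I=I(\Theta;\mathcal S),$$

computed with the task held fixed. Knowledge of the task is therefore free. Pretrained geometries, geometries fitted on separate rows, and oracles that know $(\mu,f)$ all have $I=0$. Any label-based choice among $M$ geometries has $I\le\log M$. Appendix A.4 treats fitted real parameters.

### 3.3 THE NOISY HIDDEN-COORDINATE FAMILY

We add noise to the example of Anonymous (2027). Draw $J$ uniformly from $\{1,\dots,d\}$, and let

$$X\sim\mathrm{Unif}[-1,1]^d,\qquad Y=X_J+\xi,\qquad \xi\sim N(0,1),\qquad 2\le d\le e^{\sqrt n}. \tag{2}$$

Each value of $J$ is a task satisfying Assumption 3.1 with $\Lambda=1/2$ and $\sigma=1$. The learner is not told $J$.

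## 4 WHY A ONE-DIMENSIONAL SIGNAL CAN NEED LOGARITHMIC WIDTH

We use natural logarithms. Appendix A contains all proofs.

### 4.1 A LOWER BOUND FOR NARROW GEOMETRIES

**Theorem 4.1 (Saturation of tied Euclidean heads).** *Under Assumption 3.1, there is $C=C(\Lambda,\sigma)$ such that, for all $n,k\ge1$, every learned geometry of width $k$ with*

$$1+I\le e^{-Ck}n^{1/5} \tag{3}$$

*satisfies*

$$\mathbb E\mathcal L\ge e^{-Ck}n^{-4/5}. \tag{4}$$

The proof considers the kernel mass $\delta(x)=\int K(x,x')\,d\mu(x')$. Symmetry of $K$ forces a global shrinkage of the predictions, which costs squared error of order $\|\delta\|_2^4$ at any width. If $\|\delta\|_2$ is small, a constant fraction of queries in $\mathbb R^k$ average few labels, which costs variance. The two costs meet at $\|\delta\|_2=n^{-1/5}$.

For binary labels, Pinsker's inequality makes the excess log loss at least $2\mathcal L$, so the bound applies to that loss too.

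### 4.2 ADDITIONAL DIMENSIONS REDUCE THE RISK EXPONENTIALLY

**Theorem 4.2 (Attainability).** *There are absolute constants $c,C',n_0>0$ with the following property. On the family (2), for $n\ge n_0$ and $k\ge1$, some learned geometry of width $k$ has, for every $J$, context information $I\le1$ and*

$$\mathbb E\mathcal L\le
\begin{cases}
C'e^{-ck}n^{-4/5},&k<128\log n+6,\\[2pt]
C'\,n^{-1}\log^2n,&k\ge128\log n+6.
\end{cases} \tag{5}$$

An irrelevant coordinate assigns rows to levels of geometrically decreasing probability. We embed them so that a row is closer to the next level than to almost all of its own level. Each level then supplies keys to the previous one, and those keys can be reweighted to cancel bias. Only the rarest level relies on its own rows.

Let $\mathcal R_k(n)$ be the infimum of $\mathbb E\mathcal L$ on (2) over width-$k$ learned geometries with $I\le n^{1/10}$ for every $J$.

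**Corollary 4.3 (Width threshold).** *For large $n$ and $1\le k\le(\log n)/(20C)$,*

$$e^{-Ck}n^{-4/5}\le\mathcal R_k(n)\le C'e^{-ck}n^{-4/5}.$$

*For each fixed $\gamma\in(4/5,1)$, the least width with $\mathcal R_k(n)\le n^{-\gamma}$ is $\Theta(\log n)$.*

### 4.3 TWO OTHER WAYS PAST THE LOWER BOUND

**Proposition 4.4 (Dot products and label-carrying keys).** *On the family (2), the following hold for large $n$.*

*(a) A tied head with logits $\psi(x)^\top\psi(X_i)$, width two, and $I\le1$ attains $\mathbb E\mathcal L=O(n^{-1}\log n)$.*

*(b) If $I$ is unrestricted, a Euclidean head of width one attains $\mathbb E\mathcal L\le e^{-\Omega(n)}$.*

Part (a) shows that averaging labels is not what causes the slow rate. An unnormalized dot product can multiply each key's weight by an essentially arbitrary factor, whereas a Euclidean kernel is always largest on its diagonal. Dot products of constant-norm embeddings are a special case of (1), so they obey Theorem 4.1. Part (b) writes each support label into its own key.

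## 5 CONCLUSION

Identifying the relevant feature does not by itself make a tied Euclidean readout efficient under noise. On the hidden-coordinate task with limited context information, the best geometry of any fixed width has the classical rate $n^{-4/5}$. The risk falls exponentially with width, and logarithmic width gives $n^{-1}$ up to logarithms. This is a statistical reason to use an embedding wider than the signal.

## A PROOFS

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\Lambda$ and $\sigma$. Numbered constants have the same dependence. Norms of functions are in $L^2(\mu)$. In A.1–A.3 the geometry is fixed, and $\delta(x)=\int K(x,x')\,d\mu(x')$.

### A.1 LARGE KERNEL MASS FORCES BIAS

**Lemma A.1.** *If $\tau:=\|\delta\|\ge n^{-1/5}$, then $\Pr(\mathcal L\le c_1\tau^4)\le2e^{-c_1n\tau^4}$.*

*Proof.* Define

$$\widehat\delta(x)=\frac1n\sum_iK(x,X_i),\qquad Z_i=\int K(x,X_i)f(x)\big(f(x)-Y_i\big)\,d\mu(x).$$

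By (1), $|f|\le1$, and Cauchy–Schwarz,

$$\frac1n\sum_iZ_i=\int\widehat\delta\,f\,(f-\widehat f)\,d\mu\le\|\widehat\delta\|\sqrt{\mathcal L}. \tag{6}$$

Symmetry of $K$ gives

$$\mathbb EZ_i=\frac12\iint K(x,x')\big(f(x)-f(x')\big)^2\,d\mu(x)\,d\mu(x').$$

For fixed $x$, the set $\{x':|f(x')-f(x)|\le\delta(x)/(4\Lambda)\}$ has measure at most $\delta(x)/2$. Since $K\le1$, its complement carries kernel mass at least $\delta(x)/2$. With $c_2=1/(64\Lambda^2)$, it follows that

$$\mathbb EZ_i\ge c_2\int\delta^3d\mu\ge c_2\tau^3 .$$

Next, $|Z_i|\le\delta(X_i)(2+|\xi_i|)$ and $\delta\le1$. Hence $\mathbb E[Z_i^2e^{|Z_i|}]\le C_1\tau^2$ for some $C_1\ge1$. For $0<\lambda\le1$, Taylor's formula gives

$$\mathbb Ee^{-\lambda Z_i}\le\exp(-\lambda c_2\tau^3+C_1\lambda^2\tau^2).$$

Take $\lambda=c_2\tau/(4C_1)$, which is at most one because $\Lambda\ge1/2$. Markov's inequality yields

$$\Pr\Big(\frac1n\sum_iZ_i\le\frac{c_2\tau^3}2\Big)\le\exp\Big(-\frac{c_2^2n\tau^4}{16C_1}\Big).$$

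Finally, $\mathbb E\|\widehat\delta\|^2\le\tau^2+1/n\le2\tau^2$, and replacing one row changes $\|\widehat\delta\|$ by at most $1/n$. The bounded-differences inequality gives $\Pr(\|\widehat\delta\|\ge3\tau)\le e^{-2n\tau^2}$. Outside these two events, (6) gives $\sqrt{\mathcal L}>c_2\tau^2/6$. ∎

### A.2 A COVERING BOUND THAT INCLUDES ISOLATED QUERIES

A query with very small kernel mass may still average many distant rows, because softmax renormalizes. We handle this by rescaling and truncating its kernel.

Let $\nu$ be the law of $\psi(X)$, and view $K$ and $\delta$ as functions of embedded points. Fix $\varepsilon\in(0,1)$. Define

$$\widetilde K(u,v)=\min\{1,e^{\alpha(u)}K(u,v)\},\qquad\widetilde\delta(u)=\int\widetilde K(u,v)\,d\nu(v),$$

where $\alpha(u)\ge0$ is the least value for which $\widetilde\delta(u)\ge\varepsilon$. As a function of $\alpha$, the integral increases continuously from $\delta(u)$ to one. Therefore $\alpha(u)$ exists and $\widetilde\delta=\max\{\delta,\varepsilon\}$.

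**Lemma A.2.** *There is an absolute $C_2>0$ such that, with $A=e^{C_2k}$, every $w\in\mathbb R^k$ satisfies*

$$\int\frac{\widetilde K(u,w)^{1/2}}{\widetilde\delta(u)}\,d\nu(u)\le A. \tag{7}$$

*Proof.* Translate so that $w=0$. Put $j(u)=\lceil(\|u\|^2-\alpha(u))_+\rceil$, so that $\widetilde K(u,0)\le e^{1-j(u)}$.

First consider points with $\alpha(u)=0$ or $\|u\|^2<2j(u)$. They satisfy $\widetilde K(u,0)^{1/2}\le e^{1/2-\|u\|^2/4}$. If $u$ lies in a unit lattice cube $\Gamma$, then $\widetilde\delta(u)\ge e^{-k}\nu(\Gamma)$. These points therefore contribute at most

$$e^{k+1/2}\sum_\Gamma\sup_{u\in\Gamma}e^{-\|u\|^2/4}=e^{k+1/2}\Big(2\sum_{i\ge0}e^{-i^2/4}\Big)^k .$$

The remaining points have $\widetilde\delta(u)=\varepsilon$ and $\|u\|^2\ge2j(u)$. A $1/3$-net of the unit sphere gives a cover of $\mathbb R^k$ by at most $7^k$ cones, in each of which $u^\top v\ge\frac34\|u\|\|v\|$. Let $F$ be the set of remaining points in one cone with a given value $j(u)=j$. For $u,v\in F$ with $\|v\|\le\|u\|$,

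$$\|u-v\|^2\le\|u\|^2-\tfrac12\|v\|^2\le(\alpha(u)+j)-j=\alpha(u).$$

Thus $\widetilde K(u,v)=1$, and so $\nu\{v\in F:\|v\|\le\|u\|\}\le\varepsilon$. An increasing sequence of these sets exhausts $F$, so $\nu(F)\le\varepsilon$. The remaining points contribute at most $7^k\sum_{j\ge0}e^{(1-j)/2}$. ∎

### A.3 SMALL KERNEL MASS FORCES VARIANCE

We use the following concentration inequality. Let $\Phi$ be convex and $l$-Lipschitz on $\mathbb R^n$. Let $\xi$ have independent coordinates, either all in $[-1,1]$ or all $N(0,\sigma^2)$ with $\sigma\le1$. Then

$$\Pr\big(|\Phi(\xi)-\operatorname{med}\Phi(\xi)|\ge s\big)\le4e^{-s^2/(16l^2)} \tag{8}$$

(Talagrand, 1996, for the bounded case; Ledoux, 2001, for the Gaussian case).

**Lemma A.3.** *If $n\ge6$ and $\|\delta\|\le n^{-1/5}$, then*

$$\Pr\big(\mathcal L\le c_3A^{-2}n^{-4/5}\big)\lesssim\exp(-c_3A^{-3}n^{1/5}).$$

*Proof.* Take $\varepsilon=n^{-3/5}$ and regard $\widetilde K,\widetilde\delta,\alpha$ as functions of covariates.

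**Step 1: find regular queries.** Let $G_0$ be the set of $x$ with

$$\widetilde\delta(x)\le8n^{-1/5},\qquad\int\widetilde K(x,x')^{1/2}d\mu(x')\le4A\widetilde\delta(x).$$

By Markov's inequality, each condition fails on measure at most $1/4$. For the first, use $\int\widetilde\delta\,d\mu\le2n^{-1/5}$. For the second, integrate (7) over $w\sim\nu$. Hence $\mu(G_0)\ge1/2$. On $G_0$, Hölder's inequality $\int\widetilde K\le(\int\widetilde K^{1/2})^{2/3}(\int\widetilde K^2)^{1/3}$ gives

$$\int\widetilde K(x,x')^2d\mu(x')\ge\frac{\widetilde\delta(x)}{16A^2}.$$

Put $U(x)=\sum_i\widetilde K(x,X_i)$ and $V(x)=\sum_i\widetilde K(x,X_i)^2$. For each $x\in G_0$, Chernoff bounds show that

$$\frac{n\widetilde\delta(x)}2\le U(x)\le2n\widetilde\delta(x),\qquad V(x)\ge\frac{n\widetilde\delta(x)}{32A^2} \tag{9}$$

fails with probability at most $3e^{-n\varepsilon/(128A^2)}$. Let $G_1\subseteq G_0$ be the set where (9) holds. By Fubini and Markov, $\mu(G_1)\ge1/4$ except with probability at most $12e^{-n^{2/5}/(128A^2)}$. Condition on support covariates for which $\mu(G_1)\ge1/4$.

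**Step 2: bound the squared weights.** Fix $x\in G_1$. Write $w_i=e^{\alpha(x)}K(x,X_i)$ and $E=\sum_i(w_i-1)_+$, so that $\sum_iw_i=U+E$. At most $U$ indices have $w_i>1$, and $V\le U$. Therefore

$$\sum_iw_i^2\ge V+2E+E^2/U\ge V(1+E/U)^2 .$$

Dividing by $(U+E)^2$ gives

$$\sum_ip_i(x)^2\ge\frac V{U^2}\ge\frac1{128A^2n\widetilde\delta(x)}. \tag{10}$$

**Step 3: show that many noise directions contribute.** One of $G_1\cap\{\delta\ge\varepsilon\}$ and $G_1\cap\{\delta<\varepsilon\}$ has measure at least $1/8$. Call it $G$, and set

$$H=\int_G\sum_ip_i^2\,d\mu,\qquad l^2=\max_i\int_Gp_i\,d\mu .$$

In the first case, $\widetilde K(x,\cdot)=K(x,\cdot)$ and $p_i(x)\le2\widetilde K(x,X_i)/(n\widetilde\delta(x))$. Since $\widetilde K\le\widetilde K^{1/2}$, (7) gives $l^2\le2A/n$. Equation (10) gives $H\gtrsim A^{-2}n^{-4/5}$.

In the second case, $\sum_iw_i\ge n\varepsilon/2\ge1$, so $p_i(x)\le\min\{1,w_i\}=\widetilde K(x,X_i)$. Here $\widetilde\delta=\varepsilon$, so (7) gives $l^2\le An^{-3/5}$. Equation (10) gives $H\gtrsim A^{-2}n^{-2/5}$.

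In both cases,

$$H\gtrsim A^{-2}n^{-4/5},\qquad H/l^2\gtrsim A^{-3}n^{1/5}. \tag{11}$$

**Step 4: concentrate over the noise.** The function $\Phi(\xi)=\|(\widehat f-f)\mathbf 1_G\|$ is convex. It is $l$-Lipschitz, because $(\sum_ip_iv_i)^2\le\sum_ip_iv_i^2$ for every $v\in\mathbb R^n$. The noise variables are conditionally independent and centered, so $\mathbb E\Phi^2\ge\sigma^2H$.

Integrating (8) gives $\mathbb E(\Phi-\operatorname{med}\Phi)^2\le64l^2$, and hence $\operatorname{med}\Phi\ge\sigma\sqrt H-8l$. If $\sigma\sqrt H\ge32l$, then (8) yields

$$\Pr(\Phi^2\le\sigma^2H/4)\le4\exp\big(-\sigma^2H/(256l^2)\big).$$

Otherwise the same bound holds trivially with $e^4$ in place of the leading $4$. Since $\mathcal L\ge\Phi^2$, (11) completes the proof. ∎

### A.4 FROM FIXED TO LEARNED GEOMETRIES

*Proof of Theorem 4.1.* Lemmas A.1 and A.3 give $C_3\ge1$ such that every fixed geometry satisfies

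$$\Pr(\mathcal L\le r)\le C_3e^{-nr},\qquad r=e^{-C_3k}n^{-4/5}. \tag{12}$$

For $n<6$, this is trivial once $C_3$ is large.

Let $P$ be the probability of $\{\mathcal L\le r\}$ under the joint law of $(\Theta,\mathcal S)$. Let $P_0$ be its probability under the product of the marginals. By (12), $P_0\le C_3e^{-nr}$. Data processing for relative entropy gives

$$I\ge P\log(1/P_0)-\log2\ge P(nr-\log C_3)-\log2 .$$

Choose $C$ with $e^{C-C_3}\ge2+\log C_3$. Under (3), $nr\ge(2+\log C_3)(1+I)$, so $P\le1/2$. Therefore $\mathbb E\mathcal L\ge r/2\ge e^{-Ck}n^{-4/5}$. ∎

**Fitted real parameters.** Suppose $\theta\in[-1,1]^N$ and, for a fixed $B\ge0$,

$$\|\psi_\theta(x)\|\le n^B,\qquad\|\psi_\theta(x)-\psi_{\theta'}(x)\|\le n^B\|\theta-\theta'\|_\infty .$$

Round $\Theta$ to a grid of mesh $n^{-2B-1}$. Each logit changes by at most $8/n$, so predictions change by $O(\max_i|Y_i|/n)$. This change has mean square $O(n^{-2}\log n)$, whereas the right side of (4) is at least $1/n$ under (3). The rounded parameter has entropy $O_B(N\log n)$.

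Consequently, for large $n$, (4) holds up to a factor of two for any fitting procedure, provided $N\log n$ is at most a small constant times $e^{-Ck}n^{1/5}$. This includes bandwidths and linear metrics tuned on the support labels, within these size limits.

### A.5 RISK ESTIMATES FOR THE CONSTRUCTIONS

We now work on the family (2).

**Identifying the coordinate.** Let $\widehat J$ minimize $\sum_i(Y_i-X_{ij})^2$ over $j$. For $j\ne J$ and $W=X_J-X_j$,

$$\mathbb Ee^{-(W^2+2W\xi)/4}=\mathbb Ee^{-W^2/8}<1 .$$

A Chernoff bound and a union bound give $\Pr(\widehat J\ne J)\le de^{-\Omega(n)}=e^{-\Omega(n)}$. For fixed $J$ and large $n$, the entropy of $\widehat J$ is therefore at most $\log2+\Pr(\widehat J\ne J)\log d\le1$.

Every weighted average has $\mathcal L\le(1+\max_i|Y_i|)^2$, and this bound has second moment $O(n)$. By Cauchy–Schwarz, misidentification adds only $e^{-\Omega(n)}$ to the risk. It thus suffices to construct a fixed geometry for known $J$ and take $\Theta=\widehat J$.

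**Lemma A.4 (Normalized averages).** *Fix a query $x$ and weights $W_i=W(X_i)\ge0$ with $\mathbb EW>0$ and $\mathbb EW^2<\infty$. Put*

$$\beta=\frac{\mathbb E[W(X)(X_J-x_J)]}{\mathbb EW},\qquad v=\frac{\mathbb EW^2}{(\mathbb EW)^2}.$$

*Then $\sum_iW_iY_i/\sum_iW_i$ estimates $x_J$ with mean squared error at most $\min\{5,\,4\beta^2+40v/n\}$, where a zero denominator is charged squared error $5$.*

*Proof.* Given the covariates, any convex weights have mean squared error at most $4+1=5$. Normalize $\mathbb EW=1$. Chebyshev's inequality gives $\Pr(\sum_iW_i<n/2)\le4v/n$. On the complement, the squared error is at most $4(n^{-1}\sum_iW_i(Y_i-x_J))^2$. This has expectation at most $4\beta^2+20v/n$. ∎

**An exactly unbiased kernel.** Let $t=\operatorname{artanh}x_J$, which has density $1/(2\cosh^2t)$. For a query at $t$ and a row at $t'$, set

$$W^\star=e^{-(t'-t)^2/2}\cosh^3t'. \tag{13}$$

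After multiplication by the density of $t'$, this is the classical Doob transform of the Gaussian kernel by $\cosh$. Gaussian convolution multiplies $\sinh$ and $\cosh$ by the same constant. Hence the weighted mean of $\tanh t'$ is $\tanh t$, and $\beta=0$. Also $\mathbb EW^\star\asymp\cosh t$ and $\mathbb E(W^\star)^2\lesssim\cosh^4t$.

Suppose each row is retained with probability $\pi$, independently of $t'$. Then $\beta$ remains zero and

$$v\lesssim\frac{\cosh^2t}\pi\le\frac1{\pi(1-|x_J|)}.$$

Since $1-|x_J|$ is uniform on $[0,1]$, integrating Lemma A.4 over the query gives risk

$$O\Big(\frac{\log n}{n\pi}\Big). \tag{14}$$

**A kernel without logarithmic variance.** For small widths we instead use $t=\arcsin x_J$. Its density is $\rho(t)/2$, where $\rho=\cos$ on the range of $\arcsin$ and $\rho=0$ elsewhere. The function $\rho$ is 1-Lipschitz. For $0<\eta\le1$ and $0<h\le\eta^2$, define

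$$\bar\rho=\max\{\rho,\eta\},\qquad a=(\eta/\bar\rho)^{3/2},\qquad Q=\max\Big\{\frac{\bar\rho(t)}{\bar\rho(t')},\frac{\bar\rho(t')}{\bar\rho(t)}\Big\}. \tag{15}$$

Fix a query $t$. Abbreviate $\rho=\rho(t)$, $\Delta=t'-t$, $g=e^{-\Delta^2/(2h^2)}$, and $\omega=h(\rho+h)$.

**Lemma A.5 (Local moments).** *If $b=b(t')$ satisfies $Q^{-2}\le b\le Q^2$, then*

$$\int gb\,\rho(t')\,dt'\asymp\omega,\qquad\int g^2b^2\rho(t')\,dt'\lesssim\omega,\qquad\Big|\int gb\,\rho(t')(\sin t'-\sin t)\,dt'\Big|\lesssim h^2\omega .$$

*If $b=a(t')/a(t)$ and $\rho\ge2\eta$, the last bound improves to $O(\eta h^2\omega)$.*

*Proof.* We have $Q\le1+|\Delta|/h$ and $\rho(t')\le\rho+|\Delta|$. These give the upper bounds in the first two claims. For the lower bound, move from $t$ in the direction of the origin by a distance in $[h/2,h]$. There $\rho(t')\gtrsim\rho+h$ and $gb\gtrsim1$.

Next, $\rho\,(Q-1)\le Q|\Delta|$ and $|b-1|\le2Q(Q-1)$. Therefore

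$$|b\rho(t')-\rho|\le3Q^2|\Delta|. \tag{16}$$

Together with $\sin t'-\sin t=\rho\Delta+O(\Delta^2)$, this gives

$$b\rho(t')(\sin t'-\sin t)=\rho^2\Delta+O\big(Q^2\Delta^2(\rho+|\Delta|)\big).$$

The odd term integrates to zero against $g$ over $\mathbb R$. This proves the third claim.

For the improvement, let $\rho\ge2\eta$ and $b=a(t')/a(t)$. When $|\Delta|\le\rho/2$, we have $b\rho(t')=\rho^{3/2}(\cos t')^{-1/2}$, whose second derivative is $O(1/\rho)$. Hence

$$b\rho(t')=\rho+\tfrac12\Delta\sin t+O(Q^2\Delta^2/\rho).$$

By (16), this also holds when $|\Delta|>\rho/2$. Multiply by

$$\sin t'-\sin t=\rho\Delta-\tfrac12\Delta^2\sin t+O(|\Delta|^3),$$

which is also $O(\rho|\Delta|+\Delta^2)$. The quadratic terms cancel, leaving $\rho^2\Delta+O(Q^2(|\Delta|^3+\Delta^4/\rho))$. The integral against $g$ is $O(h^4)$. Since $h\le\eta^2\le\eta\rho$, this is $O(\eta h^2\omega)$. ∎

For a random query, we will use

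$$\mathbb E[1/\omega]\lesssim1/h,\qquad\Pr(\rho<2\eta)\le4\eta^2. \tag{17}$$

The first follows from the density $\rho/2$. The second follows from $\rho^2\ge1-|x_J|$.

### A.6 A HIERARCHY OF QUERIES AND KEYS

*Proof of Theorem 4.2.*

**Step 1: bounded width.** Take $\psi(x)=\arcsin(x_J)/(\sqrt2h)$. Lemmas A.4 and A.5 with $\eta=b=1$, together with (17), give risk $O(h^4+1/(nh))$. The choice $h=n^{-1/5}$ proves the theorem for $k$ below any absolute constant, after padding with zeros. We may now assume that $k$ exceeds a large absolute constant. Set $m=\lfloor(k-4)/2\rfloor$.

**Step 2: levels and tags.** Fix an integer $L\ge1$, a ratio $0<q\le1/2$, and $R>0$. By partitioning the range of one coordinate other than $J$, assign each point two independent variables:

- a level $\ell\in\{0,\dots,L\}$ with probability $\pi_\ell\propto q^\ell$, so that $q^\ell/2\le\pi_\ell\le q^\ell$;
- a uniform tag $z\in\{\pm m^{-1/2}\}^m$.

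Both are independent of $x_J$. Put $R_\ell=10^{L-1-\ell}R$, and define $\zeta\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ by

$$\zeta=\begin{cases}R_\ell\,(2^{-1/2},z,0),&\ell<L\text{ even},\\ R_\ell\,(2^{-1/2},0,z),&\ell<L\text{ odd},\\ R_L\,(2^{-1/2},0,0),&\ell=L.\end{cases}$$

Consider a query at level $\ell<L$. Call a row a *target* if its level is $\ell+1$. Call it a *collision* if its level is $\ell$ and $z^\top z'>1/4$. By Hoeffding's inequality, a row is a collision with probability at most $e^{-m/32}$. For all other rows, direct calculation gives:

| Level of the row | $\lVert\zeta-\zeta'\rVert^2/R_\ell^2$ |
|---|---|
| $\ell+1$ | exactly $1.415$, or exactly $1.405$ if $\ell+1=L$ |
| $\ell$, without collision | at least $1.5$ |
| at least $\ell+2$ | at least $1.5\cdot0.99^2>1.47$ |
| below $\ell$ | at least $81/2$ |

Thus all targets lie at one squared distance $D_\ell\le2R_0^2$. Every row that is neither a target nor a collision lies at squared distance at least $D_\ell+R^2/20$.

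Given a coordinate $t=t(x_J)$ and a function $a(t)\in(0,1]$, put $s(t)=\sqrt{-\log a(t)}$. With $e_0,e_1$ the standard basis of $\mathbb R^2$, define

$$\psi(x)=\Big(\frac t{\sqrt2h},\ s(t)\,e_{\ell\bmod2},\ \zeta\Big)\in\mathbb R^{2m+4}. \tag{18}$$

Adjacent levels use orthogonal basis vectors. A target row therefore has kernel value

$$K=e^{-(t'-t)^2/(2h^2)}\,a(t)\,a(t')\,e^{-D_\ell}. \tag{19}$$

**Step 3: widths $k\ge128\log n+6$.** Here $m\ge64\log n$. Take

$$t=\operatorname{artanh}x_J,\quad h=1,\quad a(t)=\min\{1,n^{-3}\cosh^3t\},\quad q=\tfrac12,\quad L=\lceil\log_2n\rceil .$$

Three events each have probability at most $1/n$: the query has level $L$; some row is a collision; some row has $\cosh t'>n$. Exclude them. If a target exists, then as $R\to\infty$ the weights converge, by (19), to the normalized weights (13) restricted to level $\ell+1$.

Given all covariates, the mean squared error is continuous in the weights and at most $5$. The case of no target is already charged in Lemma A.4. Bounded convergence and (14) give

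$$\limsup_{R\to\infty}\mathbb E\mathcal L\lesssim\frac1n+\sum_{\ell<L}\pi_\ell\frac{\log n}{n\pi_{\ell+1}}\lesssim\frac{\log^2n}n .$$

A sufficiently large finite $R$ proves the second case of (5).

**Step 4: intermediate widths.** Now $m\le64\log n+1$. Use $t=\arcsin x_J$, the function $a$ in (15), and

$$L=5,\quad\eta=e^{-10^{-13}m},\quad q=\eta^{2/5},\quad R^2=120\log(1/\eta),\quad h=(q^6n)^{-1/5}.$$

Since $k$ is large, $q\le1/2$. The bound on $m$ gives $q^{-31}\le n$, which is equivalent to $h\le\eta^2$. Every level has probability at least $\eta^2/2$, and $\pi_L\le\eta^2$.

Fix the query and factor its kernel as $K=g\,b\,\kappa_0$, where

$$(b,\kappa_0)=\begin{cases}\big(a(t')/a(t),\ a(t)^2e^{-\|\zeta-\zeta'\|^2}\big)&\text{for levels of opposite parity},\\ \big(e^{-(s(t)-s(t'))^2},\ e^{-\|\zeta-\zeta'\|^2}\big)&\text{for levels of equal parity}.\end{cases}$$

The factor $\kappa_0$ does not depend on $t'$. In both cases $Q^{-2}\le b\le Q^2$; for equal parity, use $(s(t)-s(t'))^2\le|\log a(t)-\log a(t')|$. Lemma A.5 therefore applies conditionally on the row's level and tag.

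Suppose first that the query has level $\ell<L$. Rescale to $\kappa=\kappa_0e^{D_\ell}/a(t)^2$, which leaves the normalized weights unchanged. Targets have $\kappa=1$. Since $a^2\ge\eta^3$, collisions have $\kappa\le\eta^{-3}e^{2R_0^2}$, and all remaining rows have $\kappa\le\eta^{-3}e^{-R^2/20}=\eta^3$. As $R_0^2=1.2\cdot10^{10}\log(1/\eta)$, for $j=1,2$ we obtain

$$\mathbb E[\kappa^j\mathbf 1\{\text{not a target}\}]\le\eta^3+e^{-m/32}\eta^{-6}e^{4R_0^2}\le2\eta^3\le4\eta\,\pi_{\ell+1}.$$

Combining this with Lemma A.5, the quantities in Lemma A.4 satisfy

$$|\beta|\lesssim h^2\big(\eta+\mathbf 1\{\rho<2\eta\}\big),\qquad v\lesssim\frac1{\pi_{\ell+1}\omega}.$$

Suppose instead that the query has level $L$. Then $\kappa_0\le1$, with equality for rows of level $L$. Thus $\mathbb E\kappa_0^2/(\mathbb E\kappa_0)^2\le1/\pi_L$, and Lemma A.5 gives $|\beta|\lesssim h^2$ and $v\lesssim1/(\pi_L\omega)$.

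Apply Lemma A.4 and average over the query using (17):

$$\mathbb E\mathcal L\lesssim(\eta^2+\pi_L)h^4+\frac1{nh}\Big(1+\sum_{\ell<5}\frac{\pi_\ell}{\pi_{\ell+1}}\Big)\lesssim q^5h^4+\frac1{qnh}=2q^{1/5}n^{-4/5}.$$

Since $q^{1/5}=e^{-\Omega(k)}$, this proves the first case of (5). ∎

*Proof of Corollary 4.3.* We may take $C\ge1$. If $k\le(\log n)/(20C)$, then $e^{-Ck}n^{1/5}\ge n^{3/20}\ge1+n^{1/10}$ for large $n$. Theorem 4.1 applies for each $J$, and Theorem 4.2 gives the upper bound.

Consequently, $\mathcal R_k(n)\le n^{-\gamma}$ forces $Ck\ge\min\{1/20,\gamma-4/5\}\log n$. Conversely, width $\lceil128\log n+6\rceil$ suffices for large $n$. ∎

### A.7 DOT PRODUCTS AND UNRESTRICTED INFORMATION

*Proof of Proposition 4.4.* For (a), let $t=\operatorname{artanh}x_J$ and $\phi(t)=3\log\cosh t-t^2/2$. Set $\psi(x)=(t,\ B+\phi(t)/B)$. Up to terms depending only on the query, the logit is

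$$-\tfrac12(t-t')^2+3\log\cosh t'+\phi(t)\phi(t')/B^2 .$$

As $B\to\infty$, the weights converge to the normalized weights (13). Bounded convergence and (14) with $\pi=1$ prove the claim for a large finite $B$.

For (b), set $\psi(X_i)=Y_i$ on the support covariates, which are almost surely distinct. The mean of the labels under weights proportional to $e^{-(u-Y_i)^2}$ is continuous in $u$, with limits $\min_iY_i$ and $\max_iY_i$. Except with probability $e^{-\Omega(n)}$, we have $\widehat J=J$, $\min_iY_i<-1$, and $\max_iY_i>1$.

For every other $x$, choose $\psi(x)=u$ so that this mean equals $x_{\widehat J}$, or $\psi(x)=0$ if no such $u$ exists. These weights are the tilted Gaussian teacher of Anonymous (2027, Eq. 4), evaluated at $x_{\widehat J}$. On the stated event $\mathcal L=0$. Its complement contributes $e^{-\Omega(n)}$, as in A.5. ∎

## B SCOPE AND LIMITATIONS

Theorem 4.1 concerns the mechanism behind POINT's separation theorem: learn a map from context, then apply it to all covariates. It is not a lower bound for the trained POINT network, whose support embeddings can read their own labels and need not satisfy (3). It also does not cover other radial kernels, such as the unsquared distance used by default in ModernNCA.

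The constants $c$ and $C$ do not match, and our $c$ is far too small to predict gains at practical widths. The constructions use discontinuous maps and large norms, and we do not show that training finds them. We have not shown that the factor $\log^2n$ in (5) or the information exponent $1/5$ in (3) is optimal.
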